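# How Many Examples, How Many Features? The Limits of Certified Defenses against Feature Flipping

Claude

*Autonomous unpublished manuscript*

## Abstract

Certified defenses such as BagFlip protect a prediction against an attacker who alters at most $r$ of the $n$ training examples, and at most $s$ of the $d$ features in each. We ask how large $r$ can be, as a function of $s$, for any defense at all. We answer this up to constant factors when features are independent given the label.

Consider learners that ignore the order of their examples and err on a given test input with constant probability. The best achievable radius has three phases. It is unlimited for $s\ll\sqrt{d/\log n}$, of order $\sqrt{nd}/s$ from there up to $s=\sqrt d$, and of order $\sqrt n$ afterwards. This follows from two sharp isoperimetric inequalities, which cover every error probability. We also give a polynomial-time attack that respects both budgets, and show that votes of single examples are nearly extremal for arbitrary data and perturbation functions.

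## 1 Introduction

An attacker who can edit a training set can often control what the trained model predicts. A *trigger-less* attacker edits only the training data, and a *backdoor* attacker edits the test input as well. Certified defenses prove that a prediction survives every edit within a budget.

The budget often has two parts. Someone who tampers with a malware corpus can reach only some of the programs, and can change only a few attributes of each without attracting attention. Zhang, Albarghouthi and D'Antoni [1] designed BagFlip for this situation, in which $r$ examples are poisoned in $s$ features each. In their experiments the certified radius falls as $s$ grows and then levels off. They also remark that a large enough $r$ always lets the attacker win.

These observations raise three questions about the threat model itself. (1) How large must $s$ be before **some $r$ defeats every learner** that can err? (2) Past that point, what is the **best radius as a function of $s$**? (3) Can the attack be **found efficiently**?

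Existing impossibility results [2, 3] control one budget at a time. They replace about $\sqrt n$ examples entirely or, applied to individual entries, change about $\sqrt{nd}$ entries in uncontrolled positions.

This paper controls both budgets (Section 4). Against any learner with constant error probability, it suffices to change $O(\sqrt d)$ features in each of $O(\sqrt n)$ examples. Against a learner that ignores the order of its examples, as BagFlip does, it also suffices to change $O(\lceil\sqrt{d/\log n}\rceil)$ features in each of $O(\sqrt{n\log n})$ examples.

The difficulty is that the limit $s$ must hold in every poisoned example simultaneously. A union bound over the examples would make $s$ grow with $n$, whereas the true threshold stays fixed or shrinks. We avoid the union bound with a transport inequality for a single example (Section 5). The same inequality gives an efficient attack (Section 6). Explicit learners show that each term in our bounds is necessary (Section 7).

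## 2 Related Work

Some approaches certify particular defenses under two budgets. These include BagFlip [1], hierarchical smoothing [4], and the recent frameworks of Saxena et al. [5] and Rose and Oprea [6]. They give achievable radii, whereas we bound the radius of every learner.

Some results limit every learner but allow whole examples to be replaced. Mahloujifar, Diochnos and Mahmoody [2] derived the $\sqrt n$ attack from concentration of measure, and we adopt their view of poisoning as an isoperimetric problem. Etesami, Mahloujifar and Mahmoody [3] made the attack efficient with the optimal number of replacements. Section 6 builds on their idea of tampering when a conditional probability improves by a multiplicative factor.

Other results bound the change in each coordinate but let all coordinates move. Bobkov and Houdré [7] studied this form of concentration and identified the role of the logistic distribution, which motivates our use of log-odds. Keller, Mossel and Sen [8] proved that transitive symmetry gains a factor $\sqrt{\log n}$ in Gaussian space, with the maximum as the tight example. Barthe and Huou [9] treat more general continuous measures. Our threshold $\sqrt{d/\log n}$ is a discrete analogue of this phenomenon. We assume full permutation symmetry, and we also determine how many examples must move.

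Our proofs use Marton's sequential coupling [10]. Theorem 7.1 is in the spirit of Alon, Boppana and Spencer [11], who showed that additive functions are asymptotically extremal in Cartesian powers of a fixed graph.

## 3 Problem Definition

As in [1], a learner is a deterministic map $A(D,\mathbf x)$ from a dataset and a test input to a label. This includes the exact smoothed learner of a randomized-smoothing defense. A dataset has $n$ examples with features in $[K]^d=\{0,\dots,K\}^d$, where $K\ge1$. Logarithms are natural, and $c,C$ denote positive absolute constants that may vary between occurrences.

**Threat model.** A perturbation function $\pi$ maps an example $w$ to a set $\pi(w)\ni w$. The set $S_r^\pi(D)$ contains the datasets obtained by applying $\pi$ to at most $r$ examples. Unless stated otherwise, $\pi=\mathrm F_s$, which changes at most $s\ge1$ features and keeps the label. We allow $r=\infty$, meaning that every example may be poisoned. We write
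$$b=s/\sqrt d .$$

**Data model.** There are two labels, each with $n/2$ training examples in fixed positions. All $nd$ feature values are independent, and examples with the same label have the same law. The feature laws are otherwise arbitrary.

**Error and robustness.** Fix a test input $\mathbf x$ with label $y$, and define
$$\mathcal E=\{D: A(D,\mathbf x)\ne y\},\qquad \mathcal R=\{D: S_r^\pi(D)\cap\mathcal E=\emptyset\}.$$
A sound certificate for the label $y$ exists only when $D\in\mathcal R$. A learner that always outputs $y$ is perfectly robust, so any limit on robustness must involve the error probability. We therefore study
$$L=\log\frac1{\Pr(\mathcal E)\Pr(\mathcal R)} .$$
A large $L$ means that the learner either almost never errs or can almost never be certified. The two events are disjoint, so $L\ge\log4$. In the proofs we may assume $L<\infty$.

A learner is **order-invariant** if permuting the training examples never changes its output. Bagging and BagFlip are order-invariant for every base learner, because they draw their bags uniformly.

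**Example 3.1.** Let the features be uniform bits, and let the learner output the majority bit of its first example. If $s\ll\sqrt d$, both $\mathcal E$ and $\mathcal R$ have probability close to $1/2$, even for $r=\infty$. This learner is not order-invariant.

## 4 The Largest Certifiable Radius

**Theorem 4.1 (All learners).** Every learner satisfies
$$L\ \ge\ c\,\min\Big\{\frac{r^2}{n},\ \frac{s^2}{d}\Big\}.$$
This requires only that the $nd$ feature values be independent.

**Theorem 4.2 (Order-invariant learners).** Every order-invariant learner satisfies
$$L\ \ge\ c\,\min\Big\{\frac{r^2}{n},\ \ \frac{r^2s^2}{nd},\ \ s\sqrt{\frac{\log n}{d}}+\frac{s^2}{d}\Big\}.$$

**Theorem 4.3 (Tightness).** Suppose that $d\ge8\log(2n)$, that $s\le d/8$, and that $r<n$ or $r=\infty$. Let the features be uniform bits. For each of the two theorems, some learner of the corresponding kind has $L\le C(1+M)$, where $M$ is the minimum in that theorem.

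Let $r^*(s)$ be the supremum of the radii at which some data distribution and some order-invariant learner have $\Pr(\mathcal E)\ge0.1$ and $\Pr(\mathcal R)\ge0.1$.

**Corollary 4.4 (Three phases).** For $n\ge C$ and $1\le s\le d$,
$$r^*(s)=\begin{cases}\infty, & s\le c\sqrt{d/\log n},\\[2pt] \Theta(\sqrt{nd}/s), & C\sqrt{d/\log n}\le s\le\sqrt d,\\[2pt] \Theta(\sqrt n), & s\ge\sqrt d.\end{cases}$$
Without order invariance, the corresponding radius is $\infty$ for $s\le c\sqrt d$ and $\Theta(\sqrt n)$ for $s\ge C\sqrt d$.

Thus a constant-factor increase in $s$ takes the best radius from the whole training set down to $O(\sqrt{n\log n})$.

**Backdoor attacks.** Let the test input be random, with independent features and independent of $D$, and let the attacker change $s$ of its features too. Then $\Pr(\mathcal E)$ is the test error on class $y$, and $\Pr(\mathcal R)$ bounds the certified accuracy on that class. Treating $\mathbf x$ as example $n+1$ in Theorem 4.1 gives
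$$(\text{test error})\cdot(\text{certified accuracy})\le\exp\big(-c\min\{r^2/n,\ s^2/d\}\big).$$

**Label flips.** The results above also hold for BagFlip's perturbation $\mathrm{FL}_s$. It contains $\mathrm F_s$, and the learners that prove tightness ignore labels.

## 5 A Coupling Approach to Bounding the Radius

We draw one dataset from $\mathcal R$ and one from $\mathcal E$, and couple them to be as close as possible. If $L$ were too small, the second would sometimes be a legal perturbation of the first, which is impossible. Deferred proofs are in Appendix A.

### 5.1 Reducing to One Example

In this subsection the examples are independent, with laws $P_i$ on a finite set $\Omega$, and $\pi$ is arbitrary. For $0<\lambda\le1$, define
$$\mathrm{cost}_\lambda(w,w')=\begin{cases}0,&w'=w,\\ \lambda,&w'\in\pi(w)\setminus\{w\},\\ 1,&\text{otherwise.}\end{cases}$$
Let $T_\lambda(p,q)$ be the least expected cost of a coupling of $w\sim p$ and $w'\sim q$.

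Let $X$ be a dataset conditioned on $\mathcal R$, and $Y$ a dataset conditioned on $\mathcal E$. We generate them one example at a time. Let $p_i$ be the law of $X_i$ given $X_{<i}$, and let $q_i$ be the law of $Y_i$ given $Y_{<i}$. At step $i$ we may use any coupling of $p_i$ and $q_i$. Put $\kappa_i=\mathrm{KL}(p_i\|P_i)+\mathrm{KL}(q_i\|P_i)$. The chain rule and Cauchy–Schwarz give
$$\mathbb E\sum_i\kappa_i=L,\qquad \mathbb E\sum_i\sqrt{\kappa_i}\le\sqrt{nL}.\tag{1}$$
For $\lambda=1/(r+1)$, a total cost below $1$ would mean $Y\in S_r^\pi(X)$. Using an optimal coupling at every step therefore gives
$$1\le\mathbb E\sum_iT_\lambda(p_i,q_i).\tag{2}$$

### 5.2 The Cost of One Example

Let $P$ be the law of one example. For $S\subseteq\Omega$, let $S^+=\{w:\pi(w)\cap S\neq\emptyset\}$. Write $z(u)=\log\frac u{1-u}$ and $z(S)=z(P(S))$. Let $G_\beta(u)=\Phi(\Phi^{-1}(u)+\beta)$, where $\Phi$ is the standard normal distribution function.

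The first lemma is a Gaussian-type isoperimetric inequality of a familiar kind. We prove it algorithmically, for use in Section 6.

**Lemma 5.1 (Expansion).** If $P$ is a product law on $[K]^d$ and $\pi=\mathrm F_s$, then $P(S^+)\ge G_{b/\sqrt2}(P(S))$. Moreover, for an absolute constant $c_0>0$ and all $0<u<1$,
$$z\big(G_{b/\sqrt2}(u)\big)\ge z(u)+c_0\,b\,\big(1+b+\sqrt{|z(u)|}\big).\tag{3}$$

The next lemma is the main step. Its hypotheses range over sets with $0<P(S)<1$.

**Lemma 5.2 (Transport with two budgets).** Let $\kappa=\mathrm{KL}(p\|P)+\mathrm{KL}(q\|P)$ and $\theta\ge1$.

1. If $z(S^+)\ge z(S)+2\theta$ for all $S$, then
$$T_\lambda(p,q)\le\kappa/\theta+12\lambda\sqrt\kappa .$$
2. Let $0<h\le1$ and $Z\ge\theta$. Suppose that $z(S^+)\ge z(S)+2h$ for all $S$, and that $z(S^+)\ge z(S)+2\theta$ whenever $|z(S)|\ge Z$. If $\sqrt\kappa\le he^{-Z}/25$, then
$$T_\lambda(p,q)\le\kappa/\theta+36\lambda\sqrt\kappa/h .$$

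The term $\kappa/\theta$ pays for illegal moves. It is linear in $\kappa$, so by (1) its sum over all examples does not depend on $n$.

### 5.3 Using Order Invariance

For an order-invariant learner, $\kappa_i$ is typically $O(L/(n-i+1))$. Part 2 of Lemma 5.2 then applies with $Z$ of order $\log n$, where (3) gains a factor $\sqrt{\log n}$.

This argument fails for the last few examples. We replace those by common fresh samples, and repair the damage using a reserve of examples on which $X$ and $Y$ agree.

**Lemma 5.3 (Repair).** Suppose that $\pi$ is a symmetric relation and that $z(S^+)\ge z(S)+h$ whenever $0<P(S)<1$, where $0<h\le1$. Let $\mathcal A\subseteq\Omega^n$ be permutation-invariant, and let $I,J$ be disjoint nonempty sets of positions. Draw $X\sim P^n$, and obtain $X'$ by resampling the positions in $J$. Then
$$\Pr\big(X\in\mathcal A,\text{ and no perturbation of the examples in }I\text{ takes }X'\text{ into }\mathcal A\big)\le\frac{9|J|}{h\sqrt{|I|}}.$$

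## 6 An Efficient Attack

Theorem 4.1 shows that an attack exists. The next theorem finds one without searching the exponentially large sets $\mathrm F_s(w)$.

**Theorem 6.1 (Polynomial-time attack).** Suppose that the feature values are independent and that $\Pr(\mathcal E)\ge\varepsilon$. Let $0<\delta<1$ and $\tau=2\log\frac{2e}{\varepsilon\delta}$. There is a randomized attacker, with samplers for the features and oracle access to $A(\cdot,\mathbf x)$, that runs in time $\mathrm{poly}(n,d,K,1/\varepsilon,1/\delta)$. With probability at least $1-\delta$ over $D$ and its own coins, it outputs a dataset in $\mathcal E\cap S_r^{\mathrm F_s}(D)$, where
$$r\le12\sqrt{n\tau},\qquad s\le C\sqrt{d\tau}.$$

The number of poisoned examples has the same optimal order as in [3]. Each is now changed in $O(\sqrt{d\tau})$ features rather than replaced.

## 7 Matching Defenses

### 7.1 Uniform Binary Features

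We prove Theorem 4.3 and Corollary 4.4 with two constructions.

**Counting.** Let $W\sim\mathrm{Binom}(N,\frac12)$ count the ones among $N$ entries, and suppose that the attacker can change $W$ by at most $g<N$. Put $t=\lfloor(N-g-1)/2\rfloor$, and predict $y$ exactly when $W\le t+g$. Then $\mathcal R\supseteq\{W\le t\}$ and $\mathcal E=\{W>t+g\}$.

Both events are nonempty binomial tails that start within $(g+2)/2$ of the mean. The standard lower bound on such tails gives $L\le C(1+g^2/N)$. If $1\le g\le c\sqrt N$, both have probability at least $0.1$. We use three instances.

| Entries counted | $N$ | $g$ | $g^2/N$ | Order-invariant |
|---|---|---|---|---|
| First feature of every example | $n$ | $r$ | $r^2/n$ | yes |
| All entries | $nd$ | $rs$ | $r^2s^2/(nd)$ | yes |
| All features of the first example | $d$ | $s$ | $s^2/d$ | no |

**Taking a maximum.** Assume $d\ge8\log(2n)$ and $s\le d/8$. Let $W_i$ count the ones in example $i$, and let $t$ be the least integer with $\Pr(W_1>t)\le1/n$. Predict $y$ exactly when $\max_iW_i\le t+s$. This learner is order-invariant. Even for $r=\infty$, we have $\Pr(\mathcal R)\ge(1-1/n)^n\ge1/4$.

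Put $t^*=d/2+\sqrt{d\log(2n)/2}\le3d/4$. The minimality of $t$ and Hoeffding's inequality give $\Pr(t\le W_1\le t^*)\ge1/(2n)$. For $j\le t^*+s\le 7d/8$,
$$\log\frac{\Pr(W_1=j)}{\Pr(W_1=j+1)}=\log\frac{j+1}{d-j}\le C\,\frac{\sqrt{d\log n}+s}{d}.$$
Shifting the interval $[t,t^*]$ by $s+1$ gives $\Pr(W_1>t+s)\ge e^{-CQ}/(2n)$, where $Q=b\sqrt{\log n}+b^2$. Hence $\Pr(\mathcal E)\ge e^{-CQ}/4$ and $L\le C(1+Q)$.

These constructions prove Theorem 4.3. If $1\le s\le c\sqrt{d/\log n}$, the assumptions of the second construction hold and $\Pr(\mathcal E)\ge0.1$. Together with the counting learners, this gives the lower bounds of Corollary 4.4. Its upper bounds follow by putting $L\le\log100$ in Theorems 4.1 and 4.2.

**Every term in Theorems 4.1 and 4.2 is attained by an explicit learner.**

### 7.2 Arbitrary Data and Perturbations

Each learner above thresholds a sum of scores of single examples, as bagging with bags of size one does. Such votes remain nearly extremal when the features are dependent.

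**Theorem 7.1 (Votes are nearly extremal).** Let the labeled examples $w_1,\dots,w_n$ be i.i.d. from any law on a finite set $\Omega$, and let $\pi$ be any perturbation function. Suppose that some learner has value $L$ at a finite radius $r$. Then there are $\phi:\Omega\to[0,1]$, $j\le n$ and a threshold $t$ such that the learner
$$\text{predict }y\iff\textstyle\sum_{i\le j}\phi(w_i)\le t$$
has value at most $52L$ at radius $\lfloor(r+1)/4\rfloor$.

## 8 Conclusion, Limitations, and Future Work

We determined, up to constants, how the best certifiable radius depends on the number of features that an attacker may flip. Several limitations remain. First, the constants are not optimized, so the results give no numerical bounds for benchmark datasets. Second, the explicit bounds assume features that are independent given the label. Third, the learners of Section 7 establish sharpness and are not practical classifiers. Finally, our efficient attack attains the budgets of Theorem 4.1. We do not know whether the smaller feature budget of Theorem 4.2 can be attained in polynomial time.

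## References

[1] Y. Zhang, A. Albarghouthi, L. D'Antoni. BagFlip: A certified defense against data poisoning. NeurIPS 2022.

[2] S. Mahloujifar, D. Diochnos, M. Mahmoody. The curse of concentration in robust learning. arXiv:1809.03063.

[3] O. Etesami, S. Mahloujifar, M. Mahmoody. Computational concentration of measure: Optimal bounds, reductions, and more. arXiv:1907.05401.

[4] Y. Scholten, J. Schuchardt, A. Bojchevski, S. Günnemann. Hierarchical randomized smoothing. arXiv:2310.16221.

[5] A. Saxena, J. Schuchardt, Y. Scholten, S. Günnemann. Provable robustness against backdoor attacks via the primal-dual perspective on differential privacy. arXiv:2605.21780.

[6] E. Rose, A. Oprea. A certified robustness framework for backdoor poisoning attacks using $f$-divergences. arXiv:2610.34934.

[7] S. Bobkov, C. Houdré. Weak dimension-free concentration of measure. Bernoulli, 2000.

[8] N. Keller, E. Mossel, A. Sen. Geometric influences. Annals of Probability, 2012.

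[9] F. Barthe, B. Huou. Perimeters, uniform enlargement and high dimensions. arXiv:1411.3564.

[10] K. Marton. A simple proof of the blowing-up lemma. IEEE Transactions on Information Theory, 1986.

[11] N. Alon, R. Boppana, J. Spencer. An asymptotic isoperimetric inequality. Geometric and Functional Analysis, 1998.

[12] L. Caffarelli. Monotonicity properties of optimal transportation and the FKG and related inequalities. Communications in Mathematical Physics, 2000.

[13] U. Feige. On sums of independent random variables with unbounded variance and estimating the average degree in a graph. SIAM Journal on Computing, 2006.

## Appendix A: Proofs

Besides textbook facts, we use two published results.

- **Contraction theorem in one dimension [12].** If a distribution function $F$ on $\mathbb R$ has density $e^{-V}$ with $V''\ge a^2$ and $a>0$, then $(\Phi^{-1}\circ F)'\ge a$.
- **Feige's inequality [13].** If $W$ is a sum of independent nonnegative variables, each of mean at most $1$, then $\Pr(W<\mathbb EW+a)\ge\min\{a/(1+a),1/13\}$ for every $a>0$.

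### Proof of Lemma 5.1

Put $a_j=(2d-j)^{-1/2}$ for $0\le j\le d$. Then $a_j\le1$ and $a_j\sqrt{1-a_j^2/4}\ge a_{j-1}$.

We process the features of $w\sim P$ in order. After $j$ features, let $\sigma$ be the unused part of the budget $s$. Let $u$ be the probability of landing in $S$ if the remaining features are drawn from $P$. Define the potential to be $G_{\sigma a_j}(u)$. The *greedy procedure* keeps the next feature, or spends one unit of budget to overwrite it, whichever maximizes the new potential.

The potential starts at $G_{b/\sqrt2}(P(S))$ and ends as the indicator that the output lies in $S$. It therefore suffices to show that it is a submartingale.

Consider step $j$. Let $u(v)$ be the new value of $u$ if feature $j$ is set to $v$, and let $u^*=\max_vu(v)$. The claim is immediate if $\sigma=0$ or $u^*\in\{0,1\}$. Otherwise, let $v$ be the random value of feature $j$, and put
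$$\alpha=\max\{\Phi^{-1}(u(v)),\ \Phi^{-1}(u^*)-a_j\},\qquad F(t)=\mathbb E\,\Phi(\alpha+t).$$
The expected new potential is $F(\sigma a_j)$, and $F(0)\ge\mathbb Eu(v)$.

The density of $F$ is $e^{-V(t)}=\Phi'(t)\,\mathbb Ee^{-\alpha t-\alpha^2/2}$. So $V''$ is $1$ minus the variance of $\alpha$ under a tilted law. Since $\alpha$ lies in an interval of length $a_j$, we have $V''\ge1-a_j^2/4$. The contraction theorem gives
$$\Phi^{-1}(F(\sigma a_j))\ge\Phi^{-1}(\mathbb Eu(v))+\sigma a_{j-1},$$
which is the submartingale inequality.

For (3), let $\Lambda=z\circ\Phi$. The Mills-ratio bounds show that $\Lambda'(a)=\Phi'(a)/(\Phi(a)\Phi(-a))$ lies between $c(1+|a|)$ and $C(1+|a|)$. Hence $\sqrt{|\Lambda(a)|}\le C(1+|a|)$, and $\Lambda(a+\beta)-\Lambda(a)\ge c\beta(1+\beta+|a|)$ for $\beta\ge0$. Take $a=\Phi^{-1}(u)$ and $\beta=b/\sqrt2$. ∎

**Remark A.1.** We have $\int_0^1(G_\beta')^2=e^{\beta^2}$, and every shift $\sigma a_j$ is at most $b$. By Cauchy–Schwarz, an error $\eta$ in $u(v)$ changes a potential by at most $e^{b^2/2}\sqrt\eta$. Running the greedy procedure with such estimates therefore lowers its success guarantee by at most $2de^{b^2/2}\sqrt\eta$.

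### Proof of Lemma 5.2

We may assume $0<\kappa<\infty$.

**Inequalities for sets.** Let $u=P(S)\in(0,1)$, and note that $\frac14e^{-|z(u)|}\le u(1-u)\le e^{-|z(u)|}$. Pinsker's inequality gives, for every set $S'$,
$$q(S)-p(S')\le P(S)-P(S')+\sqrt\kappa.\tag{4}$$
For $a>0$, the variational formula for relative entropy gives
$$a\,(q(S)-p(S'))\le\kappa+\log\Big[(1-u+ue^a)\big(1-P(S')(1-e^{-a})\big)\Big].$$
The bracket equals $1$ when $z(S')=z(S)+a$, and it decreases in $P(S')$ with slope at most $e^a$ in absolute value. So, for $\xi\ge0$,
$$z(u')\ge z(S)+\theta\ \text{ and }\ P(S')\ge u'-\xi\quad\Longrightarrow\quad q(S)-p(S')\le\kappa/\theta+e^\theta\xi.\tag{5}$$
In this proof we use only $\xi=0$.

For $S'=S$ and $a\le\theta$, the bracket is $1+u(1-u)(2\cosh a-2)\le1+a^2v$, where $v=e^{\theta-|z(S)|}$. Choosing $a=\min\{\theta,\sqrt{\kappa/v}\}$ gives, for every $\theta>0$,
$$q(S)-p(S)\le\kappa/\theta+2\sqrt\kappa\,e^{(\theta-|z(S)|)/2}.\tag{6}$$
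Finally, for $0<h\le1$,
$$z(u')\ge z(u)+h\quad\Longrightarrow\quad u'-u\ge(1-e^{-h})\,u(1-u)\ge\tfrac h2\,u(1-u).\tag{7}$$

**Level sets.** By Kantorovich duality, there is a function $\phi$ with
$$T_\lambda(p,q)=\mathbb E_q\phi-\mathbb E_p\psi,\qquad\psi(w)=\max_{w'}\,[\phi(w')-\mathrm{cost}_\lambda(w,w')].\tag{8}$$
Normalize $\max\phi=1$. Replacing $\phi$ by $\max\{\phi,0\}$ leaves $\psi$ unchanged, so we may assume $0\le\phi\le1$. With $S_t=\{\phi>t\}$,
$$T_\lambda(p,q)=\int_0^1\big[q(S_t)-p(S_t\cup S_{t+\lambda}^+)\big]\,dt.$$
Levels with $P(S_t)\in\{0,1\}$ contribute at most $0$, because $p,q\ll P$. We discard them. Write $z_t=z(S_t)$, which is nonincreasing in $t$.

Given $g>0$, call a level $t$ *flat* if $z_{t+\lambda}\ge z_t-g$, and *steep* otherwise. If $t$ is steep and $t'\ge t+\lambda$, then $z_{t'}<z_t-g$. This proves the following fact.

> $(*)$ The steep levels with $z_t$ in any given interval of length $g$ have Lebesgue measure at most $\lambda$.

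**Part 1.** Take $g=\theta$. At a flat level, $z(S_{t+\lambda}^+)\ge z_t+\theta$, so (5) bounds the integrand by $\kappa/\theta$.

At a steep level, (4) and (6) bound it by $\kappa/\theta+\sqrt\kappa\,\omega(|z_t|)$, where $\omega(x)=\min\{1,2e^{(\theta-x)/2}\}$. By $(*)$,
$$\int_{\text{steep}}\omega(|z_t|)\,dt\le2\lambda\sum_{j\ge0}\omega(j\theta)\le2\lambda\Big(1+\frac{\theta+4}\theta\Big)\le12\lambda .$$

**Part 2.** Take $g=h$. There are four kinds of levels.

- *Flat, with $|z_t|\ge Z+1$.* Here $|z_{t+\lambda}|\ge Z$, so $z(S_{t+\lambda}^+)\ge z_t-h+2\theta\ge z_t+\theta$. By (5), the integrand is at most $\kappa/\theta$.
- *Flat, with $|z_t|<Z+1$.* Here $z(S_{t+\lambda}^+)\ge z_t+h$. By (7), $P(S_{t+\lambda}^+)-P(S_t)\ge he^{-Z-1}/8\ge\sqrt\kappa$. By (4), the integrand is at most $0$.
- *Steep, with $|z_t|\le\theta$.* Apply (6) with $1$ in place of $\theta$, and use $\sqrt\kappa\le e^{-\theta}/25$. The integrand is at most $4\sqrt\kappa\,e^{-|z_t|/2}$.
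- *Steep, with $|z_t|>\theta$.* By (6), the integrand is at most $\kappa/\theta+2\sqrt\kappa\,e^{-(|z_t|-\theta)/2}$.

By $(*)$, each of the last two exponentials integrates over its levels to at most $2\lambda\sum_{j\ge0}e^{-jh/2}\le6\lambda/h$. The total is at most $\kappa/\theta+36\lambda\sqrt\kappa/h$. ∎

### Proof of Theorem 4.1

Here and in Theorem 4.2 we may take $r$ finite, since $S^\pi_\infty=S^\pi_r$ for all $r\ge n$.

Let $\theta=c_0b^2/2$. If $\theta<1$, then $L\ge\log4>\theta$ and we are done. Otherwise, Lemma 5.1 gives the hypothesis of Lemma 5.2(1) for every $P_i$. By (1) and (2),
$$1\le\frac L\theta+\frac{12\sqrt{nL}}{r+1}.$$
One of the two terms is at least $1/2$, so $L\ge\min\{\theta/2,\ r^2/(576n)\}$. ∎

### Proof of Lemma 5.3

Let $U=I\cup J$ and $t=\sqrt{|U|}$. A *witness* for a dataset is a set of positions in $U$ whose examples can be perturbed so that the dataset lands in $\mathcal A$. Let $f$ be the size of a smallest witness, capped at $t$, with $f=t$ if there is no witness. Let $f_i^+$ be the maximum of $f$ over perturbations of example $i$. We claim that, pointwise,
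$$\sum_{i\in U}(f_i^+-f)\le2|U|.$$
If $f=t$, every term is zero. Otherwise fix a smallest witness. A perturbation outside the witness can be undone, so it raises $f$ by at most $1$. Each of the fewer than $t$ positions inside it contributes at most $t$. The sum is at most $|U|+t^2$, as claimed.

By symmetry, $\mathbb E(f_i^+-f)\le2$ for each $i\in U$. Fix all examples except example $i$, and let $S_a=\{f>a\}\subseteq\Omega$. By (7), resampling example $i$ changes $f$ in expected absolute value by
$$\int_0^t2P(S_a)(1-P(S_a))\,da\le\frac4h\int_0^t\big(P(S_a^+)-P(S_a)\big)\,da=\frac4h\,\mathbb E_i(f_i^+-f).$$
Resampling $J$ one position at a time gives $\mathbb E|f(X)-f(X')|\le8|J|/h$. Since $f=0$ on $\mathcal A$,
$$\Pr\big(X\in\mathcal A,\ f(X')=t\big)\le\frac{8|J|}{ht}.$$

When $f(X')<t$, choose a smallest witness for $X'$ uniformly at random. By symmetry, each position of $U$ belongs to it with probability at most $t/|U|=1/t$. So it meets $J$ with probability at most $|J|/t$, and otherwise it lies in $I$. Adding the two bounds proves the lemma. ∎

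### Proof of Theorem 4.2

Pair each example of one label with an example of the other. This gives $n/2$ i.i.d. pairs, each with $2d$ independent features. Changing $s$ features in each of $\lfloor r/2\rfloor$ pairs is a legal attack, and $\mathcal E$ and $\mathcal R$ are invariant under permutations of the pairs. After adjusting constants, we may therefore assume that there are $n$ i.i.d. examples with a product law $P$, and that $\mathcal E$ and $\mathcal R$ are permutation-invariant.

Let $M=\min\{r^2/n,\ r^2b^2/n,\ b\sqrt{\log n}+b^2\}$. Choose a large constant $C_1\ge1000$, and then a much larger constant $C_2$. Suppose for contradiction that $M\ge C_2L$.

If $\log n\le C_1L$, then $b\sqrt{\log n}\le(b^2+C_1L)/2$. Hence $b^2\ge\frac23(C_2-C_1/2)L$, which together with $r^2/n\ge C_2L$ contradicts Theorem 4.1.

So $L<(\log n)/C_1$. In particular $e^L\le n^{1/1000}$ and $n\ge4^{C_1}$, so we may treat $n$ as large.

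**Parameters.** Set
$$\theta=10L,\quad Z=\tfrac1{50}\log n,\quad h=\min\{1,c_0b/2\},\quad\lambda=2/r,\quad N=\lfloor n^{2/5}\rfloor,\quad m=\lceil n^{1/10}\rceil.$$
Since $M\ge2$, we have $b\ge1/\sqrt{\log n}$, so $h\ge c/\sqrt{\log n}$. Also $r\ge\sqrt n\ge4N$ and $Z\ge\theta$.

By Lemma 5.1, every set gains at least $2h$ in log-odds, and sets with $|z(S)|\ge Z$ gain at least $c_0M/8\ge2\theta$. These are the expansion hypotheses of Lemma 5.2(2).

Let $I_1$ be the first $N$ positions, $I_2$ the next $N$, and $J$ the last $m$. Call the remaining positions the *middle*. Run the coupling of Section 5.1, using maximal couplings on $I_1\cup I_2$, optimal couplings for $T_\lambda$ in the middle, and arbitrary couplings on $J$.

**The divergences are small.** Given $X_{<i}$, the remaining examples of $X$ are exchangeable. Their joint relative entropy with respect to $P^{n-i+1}$ is $\log(1/\Pr(\mathcal R\mid X_{<i}))$. By superadditivity,
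$$(n-i+1)\,\mathrm{KL}(p_i\|P)\le\log\frac1{\Pr(\mathcal R\mid X_{<i})}.$$
Consider the first time at which the conditional probability of $\mathcal R$ falls below $\Pr(\mathcal R)/20$. For an unconditioned dataset, this time and $\mathcal R$ both occur with probability at most $\Pr(\mathcal R)/20$. So for $X$ this time occurs with probability at most $1/20$. The same argument applies to $Y$.

Call step $i$ *regular* if $\kappa_i\le6L/(n-i+1)$, which is determined by the preceding steps. Since $L+\log400\le6L$, all steps are regular with probability at least $0.9$.

**The reserves agree.** By Pinsker's inequality, the probability that $X_i\ne Y_i$ at some regular step in $I_1\cup I_2$ is at most $2N\sqrt{12L/n}=o(1)$.

**The middle is cheap.** At a regular middle step, $\sqrt{\kappa_i}\le\sqrt{6L}\,n^{-1/20}\le he^{-Z}/25$. By Lemma 5.2(2) and (1), the expected total cost of these steps is at most
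$$\frac L\theta+\frac{72\sqrt{nL}}{rh}\le0.2,$$
because $r^2h^2/n\ge cM\ge cC_2L$. Their total cost is therefore below $1$ with probability at least $0.8$.

**The end can be repaired.** Replace the positions in $J$ of both $X$ and $Y$ by the same fresh samples from $P$. Apply Lemma 5.3 to $(\mathcal R,I_1)$ and to $(\mathcal E,I_2)$, and divide its bounds by $\Pr(\mathcal R)$ and $\Pr(\mathcal E)$. Except with probability
$$\frac{18\,m\,e^L}{h\sqrt N}=o(1),$$
we obtain $X''\in\mathcal R$ by perturbing only $I_1$, and $Y''\in\mathcal E$ by perturbing only $I_2$.

With positive probability, all four events above occur. Then $X''$ and $Y''$ agree on $J$. In the middle they differ at fewer than $r/2$ positions, each time in at most $s$ features. At each reserve position they started equal and at most one of them was perturbed, so they again differ in at most $s$ features. As $r/2+2N\le r$, we get $Y''\in S_r^{\mathrm F_s}(X'')$. This contradicts the definition of $\mathcal R$. ∎

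### Proof of Theorem 6.1

Set $\theta=2\tau$, $\lambda=1/(12\sqrt{n\tau})$ and $\xi=1/(3n\tau e^\theta)$. Let $s$ be the least integer with $c_0b^2\ge2\theta$. Then $b^2=O(\tau)$, so $e^{b^2}$ and $1/\xi$ are polynomially bounded.

The attacker processes the examples in order. After it has output $\tilde w_1,\dots,\tilde w_i$, define $\phi_i\in[0,1]$ by
$$e^{\tau\phi_i}=1+(e^\tau-1)\Pr(\mathcal E\mid\tilde w_1,\dots,\tilde w_i),$$
where the remaining examples are drawn from their original laws. Regard $\phi_i$ as a function of its last example. Then $\mathbb E_{P_i}e^{\tau\phi_i}=e^{\tau\phi_{i-1}}$.

**Estimates.** Before reading $w_i$, draw a batch of random completions of the dataset. This batch defines an efficiently computable estimate $\hat\phi:[K]^d\to[0,1]$ of $\phi_i$, which we round to $O(1/\xi)$ values. Draw a second batch to estimate the probabilities that the greedy procedure needs for each level set $S$ of $\hat\phi$. Let $\hat S$ be the set of starting points from which that procedure reaches $S$.

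Apply Hoeffding's inequality, with a union bound over the level sets and the at most $d(K+1)^d$ feature prefixes. By Remark A.1, batches of polynomial size ensure that
$$\|\hat\phi-\phi_i\|_\infty\le\xi,\qquad P_i(\hat S)\ge G_{b/\sqrt2}(P_i(S))-\xi\quad\text{for every level set }S,$$
except with probability $\delta/(2n)$.

**The attack.** Run the greedy procedure from $w_i$ once for each level set. Among the results and $w_i$ itself, output a point $\tilde w_i$ that maximizes $\hat\phi(\tilde w_i)-\lambda\mathbf 1_{\tilde w_i\ne w_i}$. Call the maximum $\psi(w_i)$. At most $s$ features are changed.

**Analysis.** Suppose that the estimates are accurate, and let $S_t=\{\hat\phi>t\}$. Then $\{\psi>t\}\supseteq S_t\cup\hat S_{t+\lambda}$. The proof of Lemma 5.2(1) applies with $\hat S$ in place of $S^+$, now using (5) with the present $\xi$. For all $p,q$, it gives
$$\mathbb E_q\hat\phi-\mathbb E_p\psi\le\frac\kappa\theta+12\lambda\sqrt\kappa+e^\theta\xi\le\frac\kappa\tau+72\lambda^2\tau+e^\theta\xi.$$
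Multiply by $\tau$, subtract $\kappa$, and maximize over $p$ and $q$. The variational formula yields
$$\mathbb E_{P_i}e^{\tau\hat\phi}\cdot\mathbb E_{P_i}e^{-\tau\psi}\le\exp\Big(\frac\tau{2n}+\tau e^\theta\xi\Big).$$

Let $N_i$ count the examples changed so far, and put $V_i=e^{\tau(\lambda N_i-\phi_i)}$. Set $V_i=0$ once an estimate has failed. Passing between $\hat\phi$ and $\phi_i$ costs a factor $e^{2\tau\xi}$, so
$$\mathbb E[V_i\mid\text{past}]\le V_{i-1}\exp\Big(\frac\tau{2n}+\frac1n\Big).$$
Since $V_0\le e^{-\tau}/\varepsilon$, we get $\mathbb EV_n\le e^{1-\tau/2}/\varepsilon=\delta/2$.

Finally, $\phi_n$ is the indicator of $\mathcal E$. If no estimate fails, then missing $\mathcal E$ or having $N_n\ge1/\lambda$ forces $V_n\ge1$. By Markov's inequality, the total failure probability is at most $\delta$. ∎

### Proof of Theorem 7.1

Let $P$ be the law of an example, and let $\lambda=1/(r+1)$. By (1) and (2), some pair $(p,q)$ that arises in the coupling satisfies
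$$T:=T_\lambda(p,q)\ge\frac12\Big(\frac\kappa L+\frac1n\Big).$$
Let $j=\lceil1/(2T)\rceil$. Then $j\le n$. Since $T\le1$, we also have $1/2\le jT\le3/2$, and hence $j\kappa\le3L$.

Take $\phi,\psi:\Omega\to[0,1]$ as in (8), and put $t=j\,\mathbb E_q\phi-1/8$. Define
$$\mathcal E'=\Big\{\sum_{i\le j}\phi(w_i)>t\Big\},\qquad\mathcal R'=\Big\{\sum_{i\le j}\psi(w_i)<j\,\mathbb E_p\psi+\tfrac18\Big\}.$$
The event $\mathcal E'$ is the error event of the vote. If a dataset in $\mathcal R'$ is perturbed in at most $(r+1)/4$ examples, then
$$\sum_{i\le j}\phi(\tilde w_i)\le\sum_{i\le j}\psi(w_i)+\tfrac14<j\,\mathbb E_p\psi+\tfrac38\le t.$$
So the vote is robust on $\mathcal R'$.

Feige's inequality, applied to $1-\phi$ and to $\psi$, gives $q^j(\mathcal E')\ge1/13$ and $p^j(\mathcal R')\ge1/13$. Every event $B$ satisfies
$$j\,\mathrm{KL}(q\|P)\ge q^j(B)\log\frac1{P^j(B)}-\log2,$$
and likewise for $p$. Therefore
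$$\log\frac1{\Pr(\mathcal E')\Pr(\mathcal R')}\le13\,(j\kappa+\log4)\le52L.\qquad∎$$
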